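# Nesterov–Todd Directions in Semidefinite Programming Rarely Share a Newton Map

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear programming, one map has the primal-dual search directions as its Newton directions for every value of the barrier parameter $\mu$. Hauser showed that the Nesterov–Todd direction is the Newton direction of a map constructed for one fixed $\mu$. We ask how much of such a map can serve two values of $\mu$. For a strictly feasible problem over an irreducible symmetric cone, a common map with nonsingular Jacobian exists, even locally, if and only if the primal or the dual objective is constant. For block-diagonal semidefinite programs we determine the exact loss of rank, for every constraint space and almost all strictly feasible data. It equals $\delta=\sum n_B(n_B-1)/2$, where $n_B$ runs over the orders of the blocks in which the constraints fix neither the primal nor the dual matrix. This follows from our main theorem: any two Nesterov–Todd fields generate a Lie algebra of generic rank $\delta+2$.

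**Key words.** Nesterov–Todd direction, Newton method, target map, semidefinite programming, symmetric cones, Lie bracket, accessibility.

**AMS subject classification.** Primary: 90C22, 90C51. Secondary: 93B03, 58A30, 17C50.

## 1 Introduction

Let $K$ be a symmetric cone in a Euclidean space $E$, let $F$ be a self-scaled barrier for $K$, and let $L\subset E$ be a subspace. For data $(x_0,s_0)\in K^\circ\times K^\circ$ consider the problems

$$
\text{(P)}\ \ \inf\{\langle x,s_0\rangle: x\in (x_0+L)\cap K\},\qquad
\text{(D)}\ \ \inf\{\langle x_0,s\rangle: s\in (s_0+L^\perp)\cap K\}.
$$

Let $\mathcal F^\circ$ be the set of strictly feasible pairs $z=(x,s)$. The Nesterov–Todd (NT) direction $d^{(\mu)}=(d_x,d_s)\in L\times L^\perp$ of [15, 16] solves

$$
F''(w)d_x+d_s=-\mu F'(x)-s, \tag{1.1}
$$

where $w$ is the scaling point, defined by $F''(w)x=s$.

In linear programming the componentwise product $\gamma(z)=xs$ satisfies

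$$
\gamma'(z)\,d^{(\mu)}(z)=\eta_\mu-\gamma(z) \tag{1.2}
$$

with $\eta_\mu=(\mu,\dots,\mu)$. Changing $\mu$ therefore moves the target and leaves the map alone. Target-following methods are built on this fact [11].

In semidefinite programming, Todd–Toh–Tütüncü [20] obtained the NT direction from a Newton system that changes with the current point. Hauser [6, 7] removed the dependence on the point. For every self-scaled barrier and each fixed $\mu>0$ he constructed a $\mathcal C^2$ *target map* that satisfies (1.2) on all of $\mathcal F^\circ$. His construction integrates along the flow of $d^{(\mu)}$, so the map may depend on $\mu$.

Since an interior-point method changes $\mu$ as it runs, it is natural to ask whether this dependence can be removed too. If it cannot, how many of the equations (1.2) can be shared?

Theorem 3.1 answers the first question for every strictly feasible problem over an irreducible cone. Two values of $\mu$ share a nonsingular map exactly when one of the two objectives is constant.

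Theorem 3.2, our main result, answers the second question for real block-diagonal semidefinite programs, with arbitrary $L$ and almost all data. Take for example one block of order $n\ge2$ and $0\ne L\ne E$. The Newton system has $n(n+1)/2$ equations. For almost all data at most $n$ independent ones can be shared, and the eigenvalues of $XS$ attain this bound. The reason is that the iterated Lie brackets of two NT fields span all of the remaining $n(n-1)/2$ directions. The same fact shows that continuous predictor-corrector trajectories from a typical point reach an $n(n-1)/2$-dimensional family of points with identical spectra. In linear programming the spectrum determines the point.

The closest earlier result is Hauser's theorem that the semidefinite and Lorentz cones admit no square-root field whose residual term vanishes identically ([5], see also [6, Section 1]). That theorem concerns a special class of maps, and it requires the Newton and NT systems to agree for every right-hand side. We allow any $\mathcal C^1$ map, adapted to the data, and require agreement for two right-hand sides only.

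The use of the spectrum of $XS$ as a target is due to Sturm–Zhang [19], and we do not claim its linear evolution along NT fields as new. Individual trajectories of search direction fields were studied by Sim–Zhao [18] and Sim [17]. Iri [10] raised the question of integrability for planes of search directions in linear programming. The direction of Alizadeh–Haeberly–Overton [2] comes from one map for all $\mu$ by definition, and recent higher-order methods use that map [14]. A related holonomy phenomenon, without feasibility constraints, occurs in Gaussian optimal transport [1]. We know of no earlier determination of the Lie rank of the NT fields.

Section 2 collects the tools. Section 3 states the results and reduces the main theorem to a lower bound, which is proved in Section 4. Throughout, vector fields act on functions as derivations, and $[U,U']=UU'-U'U$.

## 2 Prerequisite results and notation

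We write $z_\mu$ for the point with parameter $\mu$ on the central path. The following statement combines Theorem 3.2, Proposition 1.1, equation (1.6) and Lemma 4.2 of [6].

**Theorem 2.1 (Hauser).** *For each $\mu>0$ there is a $\mathcal C^2$ target map $\gamma:\mathcal F^\circ\to V$, where $\dim V=\dim E$, that satisfies (1.2) with $\eta_\mu=\mu e_V$ for a fixed vector $e_V$. Its Jacobian at $z_\mu$ is nonsingular and maps $d^{(\tau)}(z_\mu)$ to $(\tau-\mu)e_V$ for every $\tau$. Every flow line of $d^{(\mu)}$ converges to $z_\mu$.*

**Theorem 2.2 (Krener [13]).** *Suppose that a family of smooth vector fields and their iterated brackets span every tangent space of a manifold. Then, for every point and every $t>0$, the set reached from that point by finitely many forward arcs of total duration at most $t$ has nonempty interior.*

For fixed $L$, the NT fields are analytic on $K^\circ\times K^\circ$ and tangent to each feasible set. They are affine in $\mu$, so we may define fields $A$, $C$ and $\Omega$ by

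$$
d^{(\mu)}=\tfrac12(\mu C-A),\qquad \Omega=[A,C]+2C .
$$

Any two NT fields with distinct parameters generate the same Lie algebra as $A$ and $C$. Its *rank* $\varrho_L(z)$ is the dimension of the span of its values at $z$. The algebra is spanned by $A$, $C$ and the ideal $\mathfrak I$ generated by $\Omega$. We often use the fact that a lower bound on the rank survives perturbation of the point, and of any parameters on which the fields depend analytically.

We regard $K$ as the cone of squares of a Euclidean Jordan algebra $(E,\circ)$ with unit $e$ [4], and write $T_a$ for multiplication by $a$. We use $F=-\ln\det$ and the trace inner product. On an irreducible cone, every self-scaled barrier is a positive multiple of this one up to an additive constant [8], and the multiple only rescales $\mu$.

Every pair in $K^\circ\times K^\circ$ has the form $(gv,g^{-*}v)$ with $g\in\operatorname{Aut}(K)$ and $v\in K^\circ$. Its scaling point is $ge$, and (1.1) reads

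$$
g^{-1}d_x+g^*d_s=\mu v^{-1}-v. \tag{2.1}
$$

Let $P_g$ be the orthogonal projector onto $g^{-1}L$, whose orthogonal complement is $g^*L^\perp$. Put $J_g=2P_g-I$.

**Lemma 2.3.** *If*

$$
\dot v=f,\qquad \dot g=gT_a,\qquad a=T_v^{-1}J_gf, \tag{2.2}
$$

*then $(gv,g^{-*}v)$ moves within a feasible set. The choices $f=v$ and $f=v^{-1}$ give vector fields that project to $A$ and $C$ respectively.*

*Proof.* We have $g^{-1}\dot x=f+a\circ v=2P_gf$ and $g^*\dot s=f-a\circ v=2(I-P_g)f$. Compare with (2.1). □

The next lemma will produce many independent brackets at once.

**Lemma 2.4.** *Let $\mathbb K_1$ be a field of characteristic zero with a derivation $C$. Extend $C$ to the field of rational functions $\mathbb K=\mathbb K_1(v_1,\dots,v_n)$ by $Cv_i=1/v_i$, and put $\mathbb K_0=\mathbb K_1(v_1^2,\dots,v_n^2)$. Let $\Pi$ be a set of pairs $i<k$, and suppose that*

$$
f_{ik}\in(\mathbb K_0+\mathbb K_0v_iv_k)\setminus\mathbb K_0\qquad\text{for all }(i,k)\in\Pi .
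$$

*Then the $Cf_{ik}$ are linearly independent over $\mathbb K_0$, and the vectors $(C^jf_{ik})_{(i,k)\in\Pi}$, $j\ge1$, span $\mathbb K^\Pi$.*

*Proof.* The field $\mathbb K$ is the direct sum of the spaces $\mathbb K_0\prod_{i\in I}v_i$ over all index sets $I$, and $C$ preserves each summand. If $i\in I$, a nonzero element of that summand has odd order $o$ at $v_i=0$. Its derivative then has order $o-2$, and in particular is nonzero.

Hence all constants of $C$ lie in $\mathbb K_0$, and $Cf_{ik}$ has a nonzero component in $\mathbb K_0v_iv_k$. This proves the first claim. Elements of a differential field that are independent over its constants have a nonzero Wronskian [12], which proves the second. □

## 3 Common Newton maps

A *common Newton map* is a $\mathcal C^1$ map from a nonempty open subset of $\mathcal F^\circ$ to a finite-dimensional vector space that satisfies (1.2) for two distinct values of $\mu$. The two targets $\eta_\mu$ are arbitrary constant vectors.

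**Theorem 3.1.** *Let $K$ be irreducible and let the data be strictly feasible. The following are equivalent:*

*i) There is a common Newton map with nonsingular Jacobian.*

*ii) The map of Theorem 2.1, constructed for any one value of $\mu$, satisfies (1.2) with $\eta_\mu=\mu e_V$ for all $\mu$.*

*iii) $x_0\in L$ or $s_0\in L^\perp$. That is, the objective of (D) or of (P) is constant on its feasible set.*

For the main theorem, let $E$ be the space of real symmetric matrices of order $n\ge2$ with a given block-diagonal pattern, and let $K$ be its positive semidefinite cone. Blocks of order one are allowed. We write $z=(X,S)$. A block $B$ is a set of $n_B$ consecutive indices, and $E_B$ is the corresponding summand of $E$.

Call $B$ *active* if $E_B\not\subset L$ and $E_B\not\subset L^\perp$. This means that the constraints fix neither $S_B$ nor $X_B$. Put

$$
\delta(L)=\sum_{B\text{ active}}\frac{n_B(n_B-1)}2 .
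$$

**Theorem 3.2.** *For every subspace $L$ of this space $E$ we have $\varrho_L\le\delta(L)+2$ on $K^\circ\times K^\circ$. Equality holds outside the zero set of a nonzero analytic function.*

Call the data *generic* if equality holds at some point of $\mathcal F^\circ$. By analyticity it then holds on an open dense subset of $\mathcal F^\circ$. Since $(x_0,s_0)\in\mathcal F^\circ$, the generic data form an open set whose complement has measure zero, whatever $L$ is.

On the set where $XS$ has $n$ distinct eigenvalues, define a map $\Lambda$ by listing the following for each block:

- the ordered eigenvalues of $X_BS_B$, if $B$ is active;
- the matrix $X_B^{1/2}S_BX_B^{1/2}$, if $X_B$ is fixed;
- the matrix $S_B^{1/2}X_BS_B^{1/2}$, if $S_B$ is fixed.

The values of $\Lambda$ lie in a space of dimension $\dim E-\delta(L)$. If all blocks are active, $\Lambda$ is just the spectrum, listed block by block.

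**Corollary 3.3.** *For generic data, every common Newton map $\gamma$ is locally a function of $\Lambda$ on an open dense subset of its domain, and*

$$
\operatorname{rank}\gamma'\le\dim E-\delta(L)
$$

*throughout its domain. The map $\Lambda$ is a common Newton map that attains this bound.*

**Corollary 3.4.** *For generic data, the following holds for all $z$ in an open dense subset of $\mathcal F^\circ$ and all $t>0$. Consider the trajectories from $z$, of duration at most $t$, that alternate finitely often between the predictor field $d^{(0)}$ and the centering field $d^{(\langle X,S\rangle/n)}$. Their endpoints include a $\delta(L)$-dimensional manifold on which the spectrum of $XS$ is constant.*

We begin the proofs by identifying $\Omega$ as the obstruction.

**Lemma 3.5.** *Every field in $\mathfrak I$ annihilates every common Newton map.*

*Proof.* The two equations (1.2) say that $C\gamma$ and $A\gamma-2\gamma$ are constant. Thus $[A,C]\gamma=-2C\gamma$, that is, $\Omega\gamma=0$. If $U\gamma=0$, then $[C,U]\gamma=0$ and $[A,U]\gamma=-2U\gamma=0$. For $\gamma\in\mathcal C^1$ these computations hold in the sense of distributions, and hence pointwise, because both sides are continuous. □

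**Lemma 3.6.** *Put $a=T_v^{-1}J_gv$ and $b=T_v^{-1}J_gv^{-1}$. Then $\Omega$ vanishes at $(gv,g^{-*}v)$ if and only if $[T_a,T_b]v=0$.*

*Proof.* Form $[A,C]+2C$ from the lifts in Lemma 2.3. Its $v$-component is $-v^{-1}-v^{-1}+2v^{-1}=0$. Its $g$-component is $g([T_a,T_b]+T_c)$ for some $c\in E$. Since $[T_a,T_b]$ is skew and $T_c$ is self-adjoint,

$$
g^{-1}\Omega_x=[T_a,T_b]v+c\circ v,\qquad g^*\Omega_s=[T_a,T_b]v-c\circ v .
$$

The left-hand sides are orthogonal to each other, because $\Omega\in L\times L^\perp$. So both vanish if and only if their sum does. □

*Proof of Theorem 3.1.* Clearly ii) implies i).

Assume i). By Lemma 3.5, $\Omega$ vanishes on an open subset of $\mathcal F^\circ$, and by analyticity on all of $\mathcal F^\circ$. Write $z_1=(g_0e,g_0^{-*}e)$, and put $J=J_{g_0}$ and $p=Je$.

Given $h\in E$, solve (2.2) with $f=h$, starting from $(g_0,e)$. Along this feasible curve,

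$$
v=e+th,\qquad a=p+O(t),\qquad b-a=-2tJh+O(t^2).
$$

Since $[T_a,T_b]e=0$, Lemma 3.6 gives

$$
0=[T_a,T_{b-a}]\,th=-2t^2[T_p,T_{Jh}]h+O(t^3).
$$

Suppose that $Jh=\pm h$. Then $[T_p,T_h]h=0$, that is, $(T_{h^2}-T_h^2)p=0$. Let $h_i$ be the distinct eigenvalues of $h$, and let $p_{ij}$ be the corresponding Peirce components of $p$. We obtain

$$
\sum_{i<j}\tfrac14(h_i-h_j)^2p_{ij}=0 .
$$

Hence $p_{ij}=0$ for $i\neq j$. It follows that $p$ and $h$ have a common Jordan frame, so $[T_p,T_h]=0$.

The eigenvectors of $J$ span $E$, so $T_p$ commutes with every $T_h$. Its eigenspaces are therefore ideals, and irreducibility forces $p\in\mathbb Re$. As $J$ is an isometry, $Je=\pm e$. Thus $g_0e\in L$ or $g_0^{-*}e\in L^\perp$, which is iii).

Finally assume iii). At every feasible point $J_gv=\pm v$, so $a=\pm e$ and $\Omega=0$. Equivalently, $[d^{(\mu)},C]=C$. For the map $\gamma$ of Theorem 2.1 this gives

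$$
d^{(\mu)}(C\gamma)=C(d^{(\mu)}\gamma)+C\gamma=0 .
$$

So $C\gamma$ is constant along the flow lines of $d^{(\mu)}$. It therefore equals its value $2e_V$ at $z_\mu$ everywhere, and ii) follows. □

From now on we work in the block-diagonal setting.

**Lemma 3.7.** *On each feasible set, $\Lambda$ is a submersion with open dense domain, and it satisfies (1.2) for all $\mu$. Moreover, $\varrho_L\le\delta(L)+2$ everywhere.*

*Proof.* Write $X=gvg^T$ and $S=g^{-T}vg^{-1}$, with $g$ block diagonal and $v$ diagonal. The eigenvalues of $XS$ are $\lambda_i=v_i^2$. The map

$$
(\dot X,\dot S)\mapsto U=g^{-1}\dot Xg^{-T}+g^T\dot Sg
$$

is an isomorphism from $L\times L^\perp$ onto $E$. At $z_1$, the matrix $U$ is the first variation of $g^{-1}XSg$ with $g$ held fixed. The discriminant of $XS$ is therefore a nonzero polynomial on $\mathcal F^\circ$, which gives density.

Where the spectrum is simple we have $\dot\lambda_i=v_iU_{ii}$. In an inactive block, the variation of the corresponding entry of $\Lambda$ is an invertible linear function of $U_B$. So $\Lambda$ is a submersion.

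Along $d^{(\mu)}$ we have $U=\mu v^{-1}-v$, and hence $\dot\lambda_i=\mu-\lambda_i$. If $X_B$ is fixed, then $\dot S_B=\mu X_B^{-1}-S_B$, and similarly if $S_B$ is fixed. Thus

$$
d^{(\mu)}\Lambda=\mu\mathbf 1-\Lambda,
$$

where $\mathbf 1$ consists of ones and identity matrices.

It follows that $A$ and $C$ are tangent to the manifold $\Lambda^{-1}(\mathbb R\Lambda(z)+\mathbb R\mathbf 1)$, which has dimension $\delta(L)+2$. This bounds the rank on a dense set, and hence everywhere. □

For the lower bound we degenerate $L$. The NT fields are equivariant under the block-diagonal congruences

$$
(X,S,L)\mapsto(gXg^T,\ g^{-T}Sg^{-1},\ gLg^T).
$$

For $i,k$ in one block put $E_{ik}=e_ie_k^T+e_ke_i^T$. All pairs of indices below are understood to lie in one block.

Given a subspace $L^0$ spanned by some of the $E_{ik}$, let $I_+=\{i:E_{ii}\in L^0\}$ and let $I_-$ be its complement. Call $L^0$ *split* if $E_{ik}\in L^0$ whenever $i,k\in I_+$, and $E_{ik}\notin L^0$ whenever $i,k\in I_-$.

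The next lemma adapts the standard argument for Borel-fixed initial ideals [3, Section 15.9].

**Lemma 3.8.** *The closure of the congruence orbit of $L$ in the Grassmannian contains a split subspace.*

*Proof.* Give $E_{ik}$ the weight $3^{-i}+3^{-k}$. These weights are distinct. Under congruence with $\operatorname{diag}(t^{3^{-i}})$, as $t\to\infty$, any subspace converges to the span of the leading terms of an echelon basis. The total weight of this limit is the largest weight of a nonzero Plücker coordinate of the subspace.

Among the coordinate subspaces in the orbit closure, choose $L^0$ of largest weight. For $i<k$, congruence with $I+e_ie_k^T$ adds only terms of larger weight to the Plücker vector of $L^0$. By maximality these terms vanish, so the congruence preserves $L^0$.

This congruence sends $E_{kk}$ to $E_{kk}+2E_{ik}+E_{ii}$, and $E_{ik}$ to $E_{ik}+E_{ii}$. Therefore

$$
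E_{kk}\in L^0\ \Rightarrow\ E_{ik}\in L^0\ \Rightarrow\ E_{ii}\in L^0 ,
$$

and $L^0$ is split. □

*Proof of Theorem 3.2.* Lemma 3.7 gives the upper bound. Proposition 4.4 below provides a point at which $\delta(L)+2$ fields of the Lie algebra are independent. One of their minors is then a nonzero analytic function on $K^\circ\times K^\circ$. □

*Proof of Corollaries 3.3 and 3.4.* Work on the open dense subset of $\mathcal F^\circ$ where the spectrum is simple and $\varrho_L=\delta(L)+2$. There the values of $\mathfrak I$ span a space of dimension at least $\delta(L)$. By Lemmas 3.5 and 3.7 this space lies in $\ker\Lambda'$, which has dimension $\delta(L)$, so the two spaces coincide.

Lemma 3.5 now gives $\ker\Lambda'\subset\ker\gamma'$. Hence $\gamma$ is locally a function of $\Lambda$. The bound on $\operatorname{rank}\gamma'$ extends to the whole domain by continuity.

The predictor and centering fields generate the same module over the smooth functions as $A$ and $C$. Theorem 2.2 therefore applies on a neighborhood of $z$ in $\Lambda^{-1}(\mathbb R\Lambda(z)+\mathbb R\mathbf 1)$. Intersecting the resulting open set with a fiber of $\Lambda$ proves Corollary 3.4. □

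**Remark 3.9.** We have not described the nongeneric data exactly. For a single block and two nonconstant objectives, the proof of Theorem 3.1 shows that $\Omega\not\equiv0$, so the rank is at least three somewhere on $\mathcal F^\circ$. For $n=2$ all such data are therefore generic. We do not know whether the same holds for $n\ge3$.

## 4 Degenerations of the Nesterov–Todd fields

We first treat a split subspace, by rescaling the fields near the diagonal feasible points. Weighted rescaling of this kind is a standard device in control theory [9]. A second rescaling then recovers the blocks that cease to be active in the limit of Lemma 3.8.

**Lemma 4.1.** *Near a pair of positive diagonal matrices whose product has simple spectrum, there are coordinates $(u,v,w)$ on $K^\circ\times K^\circ$ given by*

$$
X=u^{-1}vw\,u^{-T},\qquad S=u^Tvw^{-1}u .
$$

*Here $v$ and $w$ are positive diagonal matrices, and $u$ is block diagonal, close to $I$, with unit diagonal. A velocity $(\dot X,\dot S)$ satisfies equation (1.1) if and only if*

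$$
2\dot v=\mu v^{-1}-v\qquad\text{and}\qquad \dot uu^{-1}w\ \text{ is symmetric}. \tag{4.1}
$$

*Proof.* At $u=I$, the Jacobian of $(X_{ik},S_{ik})$ with respect to $(u_{ik},u_{ki})$ has determinant $\pm(v_i^2-v_k^2)\neq0$. The diagonal entries determine $v$ and $w$ to first order. So these are coordinates.

The scaling point is $W=u^{-1}wu^{-T}$, and (1.1) reads $\dot X+W\dot SW=\mu S^{-1}-X$. Put $M=\dot uu^{-1}$. Multiplying by $u$ on the left and $u^T$ on the right gives

$$
2w\dot v+[v,\,Mw-wM^T]=w(\mu v^{-1}-v).
$$

The diagonal and off-diagonal parts of this equation are (4.1). □

In particular $Av_i=v_i$ and $Cv_i=1/v_i$. Exchanging $X$ and $S$ replaces $(u,w)$ by $(u^{-T},w^{-1})$ and preserves (4.1). We refer to this exchange as *duality*.

Fix a split subspace $L^0$. For $i<k$ in $I_+$ put

$$
r_{ik}=\frac{v_ku_{ik}-v_iu_{ki}}{v_i+v_k},\qquad \kappa_{ik}=\frac{v_k-v_i}{v_k+v_i}.
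$$

Differentiation gives

$$
\dot r_{ik}=\tfrac12(u_{ik}+u_{ki})\,\dot\kappa_{ik}+\frac{v_k\dot u_{ik}-v_i\dot u_{ki}}{v_i+v_k}. \tag{4.2}
$$

For $i<k$ in $I_-$ we use the same definitions with $u^{-T}$ in place of $u$.

A pair $\{i,j\}$ with $i\in I_+$ and $j\in I_-$ is an *edge*. For an edge we put $y_{ij}=y_{ji}=u_{ji}$. The blocks that are active for $L^0$ are exactly those that contain an edge.

**Proposition 4.2.** *If $L^0$ is split, then $\varrho_{L^0}\ge\delta(L^0)+2$ at some point.*

*Proof.* Take the data $(I,I)$. Feasibility means that $(S-I)_{ik}=0$ when $E_{ik}\in L^0$, and $(X-I)_{ik}=0$ otherwise. At the diagonal feasible points $v$ is arbitrary, $w_i=v_i$ on $I_+$, and $w_j=1/v_j$ on $I_-$. Linearizing the constraints shows that $(v,y,r)$ are coordinates on $\mathcal F^\circ$ near each such point with simple spectrum.

*Step 1: the limit system.* Congruence with the diagonal matrix that equals $\pm1$ on $I_\pm$ is a symmetry of the problem. It acts by $(v,y,r)\mapsto(v,-y,r)$. Moreover, the NT fields are tangent to the diagonal locus $y=r=0$.

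Substitute $(\epsilon y,\epsilon^2r)$ for $(y,r)$. By these two facts, the rescaled fields extend analytically to $\epsilon=0$, and

$$
u=I+\epsilon G+\epsilon^2H+O(\epsilon^3).
$$

Here $G$ is supported on edges, and $H$ on pairs within $I_+$ or within $I_-$. The matrix $w$ differs from its value on the diagonal locus by $O(\epsilon^2)$. Call the limit fields $\hat A$ and $\hat C$.

Consider an edge with $i\in I_+$ and $j\in I_-$. Put $c_{ij}=c_{ji}=v_j$ if $E_{ij}\in L^0$, and $c_{ij}=c_{ji}=v_i$ otherwise. At order $\epsilon$, the constraint and (4.1) give

$$
G_{ij}=-c_{ij}^2\,y_{ij},\qquad \dot G_{ij}=v_iv_j\,\dot y_{ij}.
$$

Since $c_{ij}^2+v_iv_j=c_{ij}(v_i+v_j)$, along both limit fields we have

$$
dy_{ij}=y_{ij}\,\phi_{ij},\qquad \phi_{ij}=-\frac{2\,dc_{ij}}{v_i+v_j}. \tag{4.3}
$$

Now let $i<k$ lie in $I_+$. The $\epsilon^2$-term of $\dot uu^{-1}$ is $\dot H-\dot GG$. So the constraint $S_{ik}=0$ and (4.1) give

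$$
H_{ik}+H_{ki}=-\sum_jv_j^2y_{ij}y_{kj},
$$

$$
v_k\dot H_{ik}-v_i\dot H_{ki}=v_iv_k\sum_jv_j\,(y_{kj}\dot y_{ij}-y_{ij}\dot y_{kj}),
$$

where $j$ runs over the indices of the opposite sign in the block. By (4.2),

$$
dr_{ik}=\sum_jy_{ij}y_{kj}\,\psi_{ikj},\qquad
\psi_{ikj}=\frac{v_iv_kv_j}{v_i+v_k}(\phi_{ij}-\phi_{kj})-\tfrac12v_j^2\,d\kappa_{ik}. \tag{4.4}
$$

Duality changes the sign of every $y_{ij}$ in the limit and preserves $c_{ij}$. Hence (4.4) also holds for $i<k$ in $I_-$.

*Step 2: the edge directions.* Let $\mathbb K=\mathbb R(v_1,\dots,v_n)$. For each edge, and for each triple $\alpha=(i,k,j)$ occurring in (4.4), put

$$
Y_{ij}=y_{ij}\frac{\partial}{\partial y_{ij}},\qquad N_\alpha=y_{ij}y_{kj}\frac{\partial}{\partial r_{ik}} .
$$

Let $\mathfrak t$ and $\mathfrak n$ be the $\mathbb K$-spans of these two families. Both are abelian. For $Y\in\mathfrak t$ we have $[Y,N_\alpha]=\alpha(Y)N_\alpha$, where $\alpha(Y)$ is the sum of the coefficients of $Y_{ij}$ and $Y_{kj}$ in $Y$. Distinct triples give distinct linear forms $\alpha$.

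Let $\mathfrak h$ be the intersection of $\mathfrak t\oplus\mathfrak n$ with the $\mathbb K$-span of the Lie algebra generated by $\hat A$ and $\hat C$. It is a Lie algebra over $\mathbb K$ and is stable under bracketing with $\hat A$ and $\hat C$. It contains $\hat\Omega=[\hat A,\hat C]+2\hat C$.

Write $\phi_{ij}(A)=\theta_{ij}-1$, so that

$$
\theta_{ij}=\pm\frac{v_i-v_j}{v_i+v_j}=\pm\frac{v_i^2+v_j^2-2v_iv_j}{v_i^2-v_j^2}.
$$

The function $\phi_{ij}(C)$ is homogeneous of degree $-2$. The coefficient of $Y_{ij}$ in $\hat\Omega$ is therefore $-C\theta_{ij}$, and in $(\operatorname{ad}\hat C)^l\hat\Omega$ it is $-C^{l+1}\theta_{ij}$. By Lemma 2.4, $\mathfrak h$ projects onto $\mathfrak t$.

*Step 3: the remaining directions.* By Step 2, $\mathfrak h\cap\mathfrak n$ is stable under $\mathfrak t$. It is therefore a sum of some of the lines $\mathbb KN_\alpha$.

Suppose that $N_\alpha\notin\mathfrak h$ for some $\alpha=(i,k,j)$. Then the $N_\alpha$-coefficient vanishes on $\mathfrak h\cap\mathfrak n$. On $\mathfrak h$ it is thus a linear function $\sigma$ of the $\mathfrak t$-component.

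The bracket of two elements of $\mathfrak h$ lies in $\mathfrak h\cap\mathfrak n$. Hence $\alpha(Y)\sigma(Y')=\alpha(Y')\sigma(Y)$ for all $Y,Y'\in\mathfrak t$, and so $\sigma=-q\alpha$ for some $q\in\mathbb K$.

Take an element of $\mathfrak h$ with $\mathfrak t$-component $Y_{ij}$. Its $N_\alpha$-coefficient is $-q$. Its brackets with $\hat A$ and $\hat C$ lie in $\mathfrak h\cap\mathfrak n$, and the vanishing of their $N_\alpha$-coefficients reads

$$
Uq+q\,(\phi_{ij}+\phi_{kj})(U)+\psi_{ikj}(U)=0\qquad\text{for }U=A,\ C. \tag{4.5}
$$

This contradicts Lemma 4.3 below. Hence $\mathfrak h=\mathfrak t\oplus\mathfrak n$.

Now choose $v$ generic and all $y_{ij}\ne0$. The limit Lie algebra then spans one coordinate direction for each pair of distinct indices in an active block. It also contains $\hat A$ and $\hat C$, whose $v$-components are independent. Its rank is thus at least $\delta(L^0)+2$, and this bound persists for small $\epsilon\ne0$. □

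**Lemma 4.3.** *The system (4.5) has no solution $q\in\mathbb R(v_1,\dots,v_n)$.*

The proof is in the appendix.

**Proposition 4.4.** *For every $L$ we have $\varrho_L\ge\delta(L)+2$ at some point.*

*Proof.* By Lemma 3.8, there are subspaces $L_\nu$ congruent to $L$ that converge to a split subspace $L^0$. Blocks that are inactive for $L$ remain inactive for $L^0$.

Call a block of order at least two *dormant* if it is active for $L$ but not for $L^0$. Then $\delta(L)-\delta(L^0)$ is the number of pairs $i<k$ in dormant blocks. In a dormant block $B$, the constraints of $L^0$ fix $S_B$ if $B\subset I_+$, and fix $X_B$ if $B\subset I_-$. We call this matrix *frozen*.

*Step 1: the coupling.* For large $\nu$, the space $L_\nu\times L_\nu^\perp$ is the graph of a linear map

$$
\Gamma_\nu:\ Z^0=L^0\times L^{0\perp}\to L^{0\perp}\times L^0,\qquad \Gamma_\nu\to0 ,
$$

which acts separately on the primal and dual factors.

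In a dormant block $B$, the component of $\Gamma_\nu$ in the frozen matrix is nonzero, because $B$ is active for $L_\nu$. After passing to a subsequence, we can write this component as $\epsilon_{\nu,B}\Delta_{\nu,B}$, where $0\neq\epsilon_{\nu,B}\to0$ and $\Delta_{\nu,B}\to\Delta_B\ne0$.

The map $\Delta_B$ does not involve block $B$ of its argument. Indeed, it depends only on the factor of $Z^0$ in which that block is zero.

*Step 2: a base point.* Let $A$ now denote the field for $L^0$, which acts block by block. We choose $z^0\in K^\circ\times K^\circ$ with the following properties:

1. The spectrum at $z^0$ is simple, and $\varrho_{L^0}(z^0)\ge\delta(L^0)+2$.
2. In each dormant block $B$, apply a congruence that makes the frozen matrix of $z^0$ equal to $I$ and the other matrix diagonal. Then all off-diagonal entries of $\Delta_BA(z^0)$, transformed like the frozen matrix, are nonzero.

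Property 1 holds on an open dense set, by Proposition 4.2 and analyticity.

For property 2, note that when $X=S$, the two components of $A$ are twice the projections of $X$ onto $L^0$ and $L^{0\perp}$. The values of $A$ therefore span $Z^0$, and $\Delta_BA\not\equiv0$.

Moreover, $\Delta_BA(z)$ does not depend on $(X_B,S_B)$. We can thus perturb the normalizing congruence of block $B$ while keeping $\Delta_BA(z)$ fixed. A nonzero symmetric matrix has no zero entries after a generic congruence. Hence property 2 holds on an open dense set for each $B$, and $z^0$ exists.

We apply these normalizing congruences to $z^0$ and to all $L_\nu$. They preserve $L^0$.

*Step 3: the limit system.* The feasible set of $L_\nu$ through $z^0$ is parametrized by $z^0+\zeta+\Gamma_\nu\zeta$ with $\zeta\in Z^0$.

More generally, replace $\Gamma_\nu$ by any small linear map $\Gamma$ whose dormant components are $\epsilon_B\Delta_B'$, with $\Delta_B'$ near $\Delta_B$. Treat the $\epsilon_B$, the $\Delta_B'$ and the other components of $\Gamma$ as independent parameters. Equation (1.1) still has a unique solution in the graph of $\Gamma$, and this solution is analytic in the point and the parameters.

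As local coordinates we take the nondormant blocks $\zeta'$ of $\zeta$, together with the $v_i$ and $r_{ik}$ of the dormant blocks. These are coordinates for $\Gamma=0$, and hence for small $\Gamma$. In each dormant block $B$, substitute $\epsilon_Br_{ik}$ for $r_{ik}$.

When $\epsilon_B=0$, the frozen matrix equals $I$, and in block $B$ we have $u=I$ and $\dot u=0$. This holds whatever the other parameters are. So the rescaled fields are analytic in all parameters, and in block $B$ we have $u=I+\epsilon_BH$ with $H$ analytic.

Let $\hat A$ and $\hat C$ be the rescaled fields at $\Gamma=0$ and $\Delta_B'=\Delta_B$. For $B\subset I_+$, the constraint $S_B=I+\epsilon_B\Delta_B'\zeta$ and (4.1) give, in the limit,

$$
H_{ik}+H_{ki}=\ell_{ik}:=(\Delta_B\zeta)_{ik},\qquad v_k\dot H_{ik}=v_i\dot H_{ki}.
$$

By (4.2), $dr_{ik}=\frac12\ell_{ik}\,d\kappa_{ik}$. Duality gives the same equation for $B\subset I_-$. Since $A\kappa_{ik}=0$, we obtain

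$$
\hat A=A,\qquad \hat C=C+\tfrac12\sum\ell_{ik}\,(C\kappa_{ik})\frac{\partial}{\partial r_{ik}} . \tag{4.6}
$$

In (4.6), $A$ and $C$ act on $\zeta'$ and on the dormant $v_i$. They are the fields of $L^0$, restricted to the invariant manifold through $z^0$ on which the dormant blocks are diagonal. By property 1, their Lie algebra has rank at least $\delta(L^0)+2$ near $z^0$.

The function $\ell_{ik}$ is affine in $\zeta'$ and in the $v_j^2$ of the other dormant blocks. By property 2, $A\ell_{ik}\not\equiv0$.

*Step 4: the dormant directions.* Let $\mathbb K_1$ be the field of quotients of analytic functions of $\zeta'$ on a small ball. Form $\mathbb K_0$ and $\mathbb K$ from the dormant $v_i$ as in Lemma 2.4.

The fields $\Omega_l=(\operatorname{ad}C)^l\Omega$ involve only $\zeta'$. From (4.6),

$$
\hat\Omega_l:=(\operatorname{ad}\hat C)^l\big([\hat A,\hat C]+2\hat C\big)=\Omega_l+\sum f_{ik}^{(l)}\frac{\partial}{\partial r_{ik}},
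$$

where

$$
f_{ik}^{(0)}=\tfrac12(A\ell_{ik})\,C\kappa_{ik},\qquad
f_{ik}^{(l+1)}=Cf_{ik}^{(l)}-\tfrac12(\Omega_l\ell_{ik})\,C\kappa_{ik}.
$$

Like $\kappa_{ik}$, all these functions lie in $\mathbb K_0+\mathbb K_0v_iv_k$. The function

$$
C\kappa_{ik}=\frac{2(v_i-v_k)}{v_iv_k(v_i+v_k)}
$$

has a simple pole at $v_i=0$, and $A\ell_{ik}$ is nonzero and independent of $v_i$. By induction, $f_{ik}^{(l)}$ has a pole of order exactly $2l+1$ at $v_i=0$.

The $\Omega_l$ lie in a finite-dimensional space over $\mathbb K_1$. So for some $p\ge0$ there is a relation $\Omega_p=\sum_{l<p}\beta_l\Omega_l$ with $\beta_l\in\mathbb K_1$. Then

$$
\hat\Omega_p-\sum_{l<p}\beta_l\hat\Omega_l=\sum f_{ik}\frac{\partial}{\partial r_{ik}} .
$$

Each $f_{ik}$ has a pole of odd order $2p+1$ at $v_i=0$, and so $f_{ik}\notin\mathbb K_0$.

Bracketing this field with $\hat C$ applies $C$ to its coefficients. By Lemma 2.4, every $\partial/\partial r_{ik}$ lies in the $\mathbb K$-span of the limit Lie algebra.

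The limit system therefore has rank at least

$$
\delta(L^0)+2+\big(\delta(L)-\delta(L^0)\big)=\delta(L)+2
$$

at some point. The same bound holds for $L_\nu$ when $\nu$ is large, and hence for $L$ by congruence. □

This completes the proof of Theorem 3.2 and its corollaries.

## A Proof of Lemma 4.3

Abbreviate

$$
(a,a',b)=(v_i,v_k,v_j),\qquad m=\frac{aa'b}{a+a'},\qquad \kappa=\kappa_{ik}.
$$

Write $\phi,\theta$ for $\phi_{ij},\theta_{ij}$, and $\phi',\theta'$ for $\phi_{kj},\theta_{kj}$.

We first show that a solution of (4.5) is unique. The difference $q_0$ of two solutions satisfies $Uq_0=-q_0(\phi+\phi')(U)$ for $U=A,C$. Since $[A,C]+2C$ annihilates functions of $v$, it follows that $q_0\,C(\theta+\theta')=0$. By Lemma 2.4, $C(\theta+\theta')\ne0$, so $q_0=0$.

The dilation $v\mapsto tv$ preserves $\phi$, $\phi'$ and the plane field spanned by $A$ and $C$. It multiplies $\psi_{ikj}$ by $t^2$. Hence $t^{-2}q(tv)$ is a solution whenever $q$ is, and uniqueness gives $Aq=2q$.

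The two equations (4.5) now become

$$
q=-m\,\frac{\theta-\theta'}{\theta+\theta'}, \tag{A.1}
$$

$$
Cq+(q+m)\phi(C)+(q-m)\phi'(C)-\tfrac12b^2C\kappa=0 . \tag{A.2}
$$

Here $\theta=\pm\frac{a-b}{a+b}$ and $\theta'=\pm\frac{a'-b}{a'+b}$. The plus sign occurs when the corresponding $c_{ij}$ or $c_{kj}$ equals $b$.

*Equal signs.* Equation (A.1) gives

$$
q=-\frac{aa'b^2(a-a')}{(a+a')(aa'-b^2)} .
$$

This function has a simple pole along $aa'=b^2$. Since

$$
C(aa'-b^2)=\frac{(a-a')^2}{aa'}
$$

does not vanish identically there, $Cq$ has a double pole. All other terms of (A.2) have at most simple poles along $aa'=b^2$. So (A.2) fails.

*Opposite signs.* Equation (A.1) gives

$$
q=-\frac{aa'(aa'-b^2)}{a^2-a'^2}.
$$

This is a polynomial in $b^2$, so $Cq$ is regular along $b=0$. Exactly one of $c_{ij}$ and $c_{kj}$ equals $b$. Hence exactly one of

$$
\phi(C)=-\frac2{c_{ij}(a+b)},\qquad \phi'(C)=-\frac2{c_{kj}(a'+b)}
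$$

has a pole along $b=0$. Its coefficient $q\pm m$ in (A.2) restricts there to $-a^2a'^2/(a^2-a'^2)\ne0$. No other term can cancel this pole, so (A.2) fails again. □

## References

[1] M. Abdelgalil and T. T. Georgiou. The holonomy of optimal mass transport: the Gaussian-linear case. arXiv:2408.14707, 2024.

[2] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM Journal on Optimization*, 8:746–768, 1998.

[3] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry.* Springer, 1995.

[4] J. Faraut and A. Korányi. *Analysis on Symmetric Cones.* Oxford University Press, 1994.

[5] R. Hauser. Square-root fields and the "V-space" approach to primal-dual interior-point methods for self-scaled conic programming. Report DAMTP 1999/NA14, University of Cambridge, 1999.

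[6] R. Hauser. Nesterov-Todd directions are Newton directions. Preprint, DAMTP, University of Cambridge, December 1999.

[7] R. Hauser. The Nesterov–Todd direction and its relation to weighted analytic centers. *Foundations of Computational Mathematics*, 4:1–40, 2004.

[8] R. Hauser and Y. Lim. Self-scaled barriers for irreducible symmetric cones. *SIAM Journal on Optimization*, 12:715–723, 2002.

[9] H. Hermes. Nilpotent and high-order approximations of vector field systems. *SIAM Review*, 33:238–264, 1991.

[10] M. Iri. Integrability of vector and multivector fields associated with interior point methods for linear programming. *Mathematical Programming*, 52:511–525, 1991.

[11] B. Jansen, C. Roos, T. Terlaky and J.-P. Vial. Primal-dual target-following algorithms for linear programming. *Annals of Operations Research*, 62:197–232, 1996.

[12] I. Kaplansky. *An Introduction to Differential Algebra.* Hermann, 1957.

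[13] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM Journal on Control*, 12:43–52, 1974.

[14] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

[15] Yu. E. Nesterov and M. J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Mathematics of Operations Research*, 22:1–42, 1997.

[16] Yu. E. Nesterov and M. J. Todd. Primal-dual interior-point methods for self-scaled cones. *SIAM Journal on Optimization*, 8:324–364, 1998.

[17] C.-K. Sim. Asymptotic behavior of underlying NT paths in interior point methods for monotone semidefinite linear complementarity problems. *Journal of Optimization Theory and Applications*, 148:79–106, 2011.

[18] C.-K. Sim and G. Zhao. Underlying paths in interior point methods for the monotone semidefinite linear complementarity problem. *Mathematical Programming*, 110:475–499, 2007.

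[19] J. F. Sturm and S. Zhang. On weighted centers for semidefinite programming. *European Journal of Operational Research*, 126:391–407, 2000.

[20] M. J. Todd, K.-C. Toh and R. H. Tütüncü. On the Nesterov–Todd direction in semidefinite programming. *SIAM Journal on Optimization*, 8:769–796, 1998.
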